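# Fine-tuning beyond Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dayi and Chen showed that online SGD learns a large rank-1 perturbation of a known two-layer network from a number of Gaussian examples that is nearly linear in the dimension. Their perturbation reads only those input directions that the base model ignores. We ask what happens when the data in those directions has an arbitrary, unknown distribution, and only the pre-trained directions carry independent Gaussian variation. Without the base model this is distribution-free learning of neural networks, which is cryptographically hard.

We show that the base model removes the hardness. For ReLU networks with well-conditioned features, SGD with one extra term learns a perturbation of any rank and any size in polynomial time, under every bounded distribution. Its sample complexity is quadratic in the size of the perturbation. This exponent is optimal for efficient algorithms if learning parity with noise is hard.

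For general activations at bounded scale we prove a dichotomy. If no compactly supported average of translates of the activation is affine, the sample complexity is linear in the dimension. Otherwise, correlational algorithms need a power of the dimension that grows linearly with the scale.

## 1 Introduction

Fine-tuning adapts a pre-trained network to a new task by learning a perturbation of its weights, often of low rank [HSW+22]. Learning guarantees for nonlinear networks come in two main kinds. In the kernel regime the data may be arbitrary, but the network must be nearly linear in the perturbation [MWY+23, JLR24]. Outside that regime the inputs are taken to be Gaussian [DC24, ZLC25, NLB26, BF26].

The model of Dayi and Chen [DC24] invites a closer look at the Gaussian assumption. Their perturbation is orthogonal to all pre-trained features. The input therefore splits into an old part, which the base model reads, and a new part, which only the perturbation reads. They found that SGD is insensitive to the information exponent, the quantity that controls its running time from scratch [AGJ21].

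Their proof needs both parts to be Gaussian. Yet the new part is where the downstream task differs from pre-training, so it is where we know least about the data. This suggests the following question:

> *Does a base model make learning tractable however the data is distributed in the directions it has never seen?*

The answer is yes for all standard activations. We also identify the activations for which it fails, and the optimal dependence on the size of the perturbation for ReLU.

### 1.1 Problem formulation

Let $W\in\mathbb R^{k\times d}$ have unit rows $w_1,\dots,w_k$, and let $G=WW^\top$. The known *base model* and the unknown *teacher model* are
$$f(x)=F(Wx),\qquad f^*(x)=F((W+\Delta)x).$$
Unless stated otherwise, the *head* is $F(s)=\sum_i\lambda_i\sigma(s_i)$ with $\|\lambda\|_2=1$. We receive i.i.d. examples $(x,y)$ with
$$\mathbb E[y\mid x]=f^*(x),\qquad \operatorname{Var}(y\mid x)\le\zeta^2 .$$
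The goal is a predictor $h$ with small loss $L(h)=\mathbb E(h(x)-f^*(x))^2$.

Write $z=Wx$ for the pre-trained features, and $v$ for the projection of $x$ onto $\operatorname{span}(W)^\perp$.

**Connection to learning from scratch.** If $\sigma$ is ReLU and $\Delta$ is scaled up, the rescaled teacher converges to an arbitrary two-layer network in $v$. Biases are included by letting one coordinate of $v$ be constant. Learning such networks under arbitrary distributions is cryptographically hard [DV21]. The setting of [DC24] is the case where $v$ is Gaussian and $\Delta=\xi cu^\top$ for a unit vector $u$ and a random $c\in\{\pm1/\sqrt k\}^k$.

### 1.2 Our contributions

#### 1.2.1 Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (Orthogonal perturbation).** The rows of $\Delta$ lie in $\operatorname{span}(W)^\perp$, and $\|\Delta\|_F\le\xi$.

**Assumption 2 (Inputs).** The projection of $x$ onto $\operatorname{span}(W)$ is standard Gaussian and independent of $v$. The law of $v$ is unknown and arbitrary, subject to $\|v\|\le X$ and $\mathbb E\,vv^\top\preceq I$.

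Assumption 1 is the orthogonality assumption of [DC24], with no condition on rank, quantization or randomness. Every bounded law for $v$ satisfies Assumption 2 after rescaling. It needs no density, symmetry or margin.

The condition on $z$ is a real restriction. Some such condition is unavoidable, since $z=0$ is learning from scratch. Remark 1 relaxes it.

#### 1.2.2 Training algorithm

Under non-Gaussian data the squared loss has bad local minima, even with two orthonormal ReLU neurons and a rank-1 teacher (Appendix C.1). We therefore modify the gradient.

Let $\mathcal K$ be the convex set of matrices satisfying Assumption 1. Starting at the base model, $\Delta_0=0$, we iterate
$$\Delta_{n+1}=\operatorname{proj}_{\mathcal K}\big(\Delta_n-\eta\, g(\Delta_n;x_n,y_n)\big)\tag{1}$$
on fresh examples. The output $\Delta_{\rm out}$ is chosen uniformly from $\Delta_0,\dots,\Delta_{T-1}$.

Backpropagation updates neuron $i$ by the residual, times the neuron's current gate, times the input. Our updates supplement or replace the gate with a centered function of the *pre-trained* features. For orthonormal ReLU neurons this function is simply a multiple of $z_i$.

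These rules are not the factorized SGD used by LoRA. Our results concern what a base model makes learnable, and they do not subsume the analysis of SGD in [DC24].

#### 1.2.3 Statement of results

In the informal statements we take $X^2=O(d)$.

**Convex activations at any scale.**

**Theorem 1 (Informal, see Theorem 4).** *Let $\sigma$ be convex and Lipschitz, for instance ReLU, and let the features be linearly independent. For every distribution and every perturbation, iteration (1) reaches loss $\varepsilon$ in $\operatorname{poly}(d,\operatorname{tr}G^{-1},\xi,\zeta,1/\varepsilon)$ steps.*

The theorem also covers max-affine models and input-convex networks of any depth.

**General activations at bounded scale.** Suppose the perturbation moves each pre-activation by at most $B$. Define the *flattening radius* $B^*(\sigma)$ as the least $b$ for which some average of the translates $\sigma(\cdot+t)$, $|t|\le b$, is affine.

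**Theorem 2 (Informal, see Theorems 5 and 6).** *Let the features be orthonormal and $\sigma$ non-affine.*

- *If $B^*(\sigma)=\infty$, then for every $B$ and every distribution, $O_{\sigma,B}(dk^2\xi^2/\varepsilon)$ noiseless examples suffice. The algorithm can be implemented with correlational statistical queries.*
- *If $B^*(\sigma)<\infty$, then $Q$ such queries of tolerance $\tau$ can succeed only if $Q/\tau^2=\Omega(d^{\lfloor B/2B^*\rfloor})$, even for two neurons and a rank-1 perturbation.*

ReLU, GELU, sigmoid, tanh and all nonlinear polynomials have $B^*=\infty$, while $B^*(\sin)=\pi/2$. This classification cuts across the information exponent. The Hermite polynomial of degree 100 is easy, and the sine, whose information exponent is 1, is hard.

Low rank is not needed for tractability, but it saves labels. Corollary 1 gives conditions under which $\tilde O(r(d+k))$ labels suffice at rank $r$, which is the number of LoRA parameters.

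**A computational-statistical gap.** Dayi and Chen asked whether fine-tuning has such gaps. In the distribution-free setting it does.

**Theorem 3 (Informal, see Theorem 7).** *Assume that learning parity with noise is hard, and consider learning orthonormal ReLU networks to relative error $\varepsilon$ from noisy labels. Up to factors polynomial in $d,k,1/\varepsilon$, efficient algorithms need $\xi^{2-o(1)}$ examples and $\xi^2$ suffice. Inefficient algorithms need no dependence on $\xi$.*

*Moreover, no polynomial-time algorithm exists if ReLU is replaced by tanh, or if linear independence is replaced by $|\langle w_i,w_j\rangle|\le1/2$.*

### 1.3 Related work

**Theory of fine-tuning.** The closest work is [DC24], whose model we extend. For Gaussian inputs it treats orthonormal features with $\xi=O(\sqrt k)$ and angularly separated features with $\xi=1$. Later work studies LoRA on single-index models [NLB26] and the learning of one additional ReLU neuron [BF26], again with Gaussian inputs. The landscape analysis of [KKR25] instead assumes restricted strong convexity.

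Zhang, Liu and Chen [ZLC25] show that the first gradient locates the singular subspaces of the perturbation. They treat linear models with sub-Gaussian inputs and a multi-output ReLU layer with Gaussian inputs. Corollary 1 can be read as a distribution-free analogue. We know of no earlier polynomial-time guarantee for fine-tuning outside the kernel regime that allows an arbitrary distribution on the directions being learned.

**Learning networks under non-Gaussian inputs.** Existing algorithms use the score function of the entire input [JSA15, GMOV19], or symmetric inputs and many outputs [GKLW19], or time exponential in $1/\varepsilon$ [GKKT17]. Cornacchia, Mikulincer and Mossel [CMM25] show that a random shift of a Gaussian or Boolean product distribution makes low-dimensional targets easy to learn.

**Monotone links and dithering.** A single neuron with a monotone link is learnable under any bounded distribution, by the matching loss [AHW95] or GLMtron [KKKS11]. An observed independent shift can linearize a single threshold. This is the special-regressor method in econometrics [Lew00] and dithering in one-bit sensing [DM21]. Correlating the output with noise injected at a unit is known as node perturbation [FS06].

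We use all three ideas. Our starting observation is that a base model supplies a separate dither to every neuron. This decouples a sum of $k$ neurons observed through one scalar label.

### 1.4 Technical preliminaries

**Notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $G^{\odot q}$ for the entrywise power. For a student $\hat\Delta$ we put $t=\Delta v$ and $\hat t=\hat\Delta v$, so that $f^*(x)=F(z+t)$. The notation $\tilde O$ hides logarithmic factors.

**Gaussian analysis.** Let $Z\sim\mathcal N(0,1)$, and let $h_q$ be the orthonormal Hermite polynomials. We use three standard facts.

- $\mathbb E[h_q(z_i)h_{q'}(z_j)]=\mathbf 1\{q=q'\}\,G_{ij}^q$.
- (Stein) $\mathbb E[H(z)\,G^{-1}z]=\mathbb E\nabla H(z)$ for Lipschitz $H$ and invertible $G$.
- (Hypercontractivity [O'D14]) A degree-$m$ polynomial $Y$ in Gaussian variables satisfies $\|Y\|_q\le(q-1)^{m/2}\|Y\|_2$ for $q\ge2$.

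**Correlational statistical queries (CSQ).** A query of tolerance $\tau$ submits a function $\phi$ with $\mathbb E\phi(x)^2\le1$ and receives $\mathbb E[y\phi(x)]$ up to error $\tau$. In this model the input distribution is known and can be sampled.

## 2 Main results

### 2.1 Assumptions on the activation function

We assume that $\sigma$ is locally Lipschitz and not affine, and that $\sigma'$ has polynomial growth. For a compactly supported probability measure $\rho$, let $\sigma_\rho(a)=\int\sigma(a+t)\,d\rho(t)$.

**Definition 1 (Flattening radius).** For $p\ge1$, let $B_p^*(\sigma)$ be the infimum of those $b\ge0$ for which some $\rho$ on $[-b,b]$ makes $\sigma_\rho$ a polynomial of degree at most $p$. The infimum of the empty set is $\infty$. Write $B^*=B_1^*$.

If $\sigma$ is Lipschitz then so is $\sigma_\rho$, and $B_p^*=B^*$ for all $p$.

**Proposition 1.** *We have $B^*(\sigma)=\infty$ if $\sigma$ is convex, if $\sigma$ is a polynomial, or if $\sigma'$ has finite limits at $\pm\infty$. Also $B^*(\sin)=\pi/2$.*

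The proof is in Appendix A.1.

### 2.2 Results for fine-tuning in different regimes

#### 2.2.1 Convex heads at any scale

Here we allow any 1-Lipschitz head of the form
$$F(s)=F_+(s_P)-F_-(s_{[k]\setminus P}),\qquad F_+,F_-\text{ convex}.\tag{2}$$
A two-layer network with convex 1-Lipschitz $\sigma$ has this form, with $P=\{i:\lambda_i\ge0\}$. So does $\max_i s_i$. After rescaling, so does an input-convex network [AXK17], where $W$ stacks the matrices through which its layers read the input.

Let $J$ be diagonal, with entries $+1$ on $P$ and $-1$ elsewhere. Let $R$ be an almost-sure bound on $|f^*-f|$. The choice $R=\xi X$ is always valid. Put $\hat y=F(z+\hat t)$, and let $\tilde y=\tilde f_{\hat\Delta}(x)$ be $\hat y$ clipped to $[f(x)-R,\,f(x)+R]$. The update is
$$g=\Big[(\tilde y-y)\,\nabla F(z+\hat t)+2R\,(\hat y-y)\,JG^{-1}z\Big]v^\top.\tag{3}$$
The first term is backpropagation with a clipped prediction. The second is the correction.

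**Theorem 4.** *Let $F$ be as in (2), let $G$ be invertible, and put $\kappa=\operatorname{tr}G^{-1}$. Set*
$$V_0=2X^2\big(4R^2+\zeta^2+4R^2\kappa(4\xi^2+\zeta^2)\big),\qquad \eta=\xi/\sqrt{V_0T}.$$
*Then iteration (1) with update (3) satisfies $\mathbb E\,L(\tilde f_{\Delta_{\rm out}})\le2\xi\sqrt{V_0/T}$.*

For example, take orthonormal features, $\xi\ge1$, $X^2=O(d)$ and $R,\zeta=O(\xi)$. Then $O(dk\xi^2/\varepsilon^2)$ steps give loss $\varepsilon\xi^2$.

#### 2.2.2 General activations at bounded scale

Now let the head be two-layer, with $J$ as above. Suppose that $\|\Delta v\|_\infty\le B$ almost surely, and that
$$G^{\odot p}\succeq\nu I\quad\text{for some }p\ge1,\ \nu>0.\tag{4}$$
Orthonormal features have $p=\nu=1$. If $|G_{ij}|\le k^{-\Omega(1)}$ for $i\ne j$, then (4) holds with $\nu=1/2$ and constant $p$. In particular $k$ may exceed $d$.

Let $\bar t$ be $\hat t$ with each entry clipped to $[-B,B]$. Define the student and its pre-activation error by
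$$\bar f_{\hat\Delta}(x)=F(z+\bar t),\qquad \mathcal E(\hat\Delta)=\sum_i|\lambda_i|\,\mathbb E(\bar t_i-t_i)^2 .$$
Section 3.3 constructs a polynomial map $\Psi:\mathbb R^k\to\mathbb R^k$ from $\sigma,B,p$ and $G$. The update is
$$g=(\bar f_{\hat\Delta}(x)-y)\,J\Psi(z)\,v^\top.\tag{5}$$
From now on, $C$ denotes constants depending only on $\sigma,B,p$.

**Theorem 5.** *Let $B<B_p^*(\sigma)$ and $T_0=k^2X^2\xi^2/\nu$. For a suitable $\eta$, iteration (1) with update (5) satisfies*
$$\mathbb E\,L(\bar f_{\Delta_{\rm out}})\le C\Big(\frac{T_0}{T}+\zeta\sqrt{\frac{T_0}{T}}\Big).$$

The labels enter the mean of (5) only through one matrix,
$$M=\mathbb E\big[(y-f(x))\,J\Psi(z)v^\top\big].$$
Up to sign, this is the mean update at the base model. It determines the teacher stably.

**Corollary 1.** *In the setting of Theorem 5, let $\operatorname{rank}\Delta\le r$. Given any $\tilde M$ and unlabeled inputs, one can find $\Delta_{\rm out}$ with*
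$$\mathbb E\,\mathcal E(\Delta_{\rm out})\le4\xi\min\big\{\|\tilde M-M\|_F,\ \sqrt r\,\|\tilde M-M\|_{\rm op}\big\}+\varepsilon,$$
*in time polynomial in the parameters, $\|\tilde M\|_F$ and $1/\varepsilon$. In particular:*

*(a) Expected loss $\varepsilon$ is achievable with $kd$ non-adaptive CSQs of tolerance $\varepsilon\sqrt{\nu/d}/(Ck\xi)$.*

*(b) Suppose that $G=I$, $\sigma$ is Lipschitz, $|\lambda_i|=1/\sqrt k$, $\xi=O(\sqrt k)$ and $\zeta=0$. Let $\Gamma=1+\sup_v\mathbb E[f^*-f\mid v]^2$. Then $\tilde O(\Gamma r(X^2+k)/\varepsilon^2)$ labels give $\frac1k\sum_i\mathbb E(\bar t_i-t_i)^2\le\varepsilon$.*

We always have $\Gamma=O(k)$. For the quantized rank-1 perturbations of [DC24], $\mathbb E[f^*-f\mid v]$ is a bounded linear combination of $\sum_i\lambda_i$ and $\sqrt k\sum_i\lambda_ic_i$. So $\Gamma=O(1)$ with probability $0.99$ when the signs of $\lambda$ are balanced and $c$ is random.

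### 2.3 Lower bounds

**Theorem 6.** *Let $B^*(\sigma)<\infty$, let $\ell=\lfloor B/2B^*\rfloor\ge1$, and let $d\ge\ell+2$. There are a base model with two orthonormal neurons, a distribution with $X=2\sqrt d$, and a constant $\gamma=\gamma(\sigma,\ell)>0$ with the following property.*

*Suppose an algorithm making $Q$ CSQs of tolerance $\tau$ reaches loss below $\gamma^2/2$ with probability at least $1/2$, for every rank-1 perturbation with $\|\Delta\|_F\le B^*\sqrt{2\ell}$ and $\|\Delta v\|_\infty\le B$. Then*
$$\frac{Q}{\tau^2}\ge\frac1{\gamma^2}\left(\frac12\binom{d-2}{\ell}-1\right).$$

The last theorem uses the hardness of learning parity with noise [BFKL93]. Let $\chi_S(b)=\prod_{j\in S}b_j$. An LPN sample is a pair $(b,\omega)$, where $b$ is uniform on $\{\pm1\}^m$ and $\omega$ equals $\chi_S(b)$ flipped with probability $1/4$.

**Assumption 3 (LPN).** No polynomial-time algorithm recovers every $S\subseteq[m]$ from such samples with probability at least $1/3$.

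**Theorem 7.** *Let Assumption 3 hold. Consider instances with $\operatorname{rank}\Delta\le2$, $X^2\le d$, $\xi\ge1$ and $\zeta\le\xi$. Call a learner efficient if it runs in time $\operatorname{poly}(d,k,\xi,1/\varepsilon)$ and, with probability $2/3$, outputs an efficiently evaluable $h$ with $L(h)\le\varepsilon\xi^2$.*

*(a) For ReLU with orthonormal features, no efficient learner uses $\operatorname{poly}(d,k,1/\varepsilon)\,\xi^{2-\delta}$ examples, for any fixed $\delta>0$.*

*(b) For ReLU with $|\langle w_i,w_j\rangle|\le1/2$ for $i\neq j$, there is no efficient learner.*

*(c) For tanh with orthonormal features, there is no efficient learner.*

*In all three cases, $\operatorname{poly}(d,k,1/\varepsilon)$ examples suffice given unlimited time.*

Theorem 4 with $R=\xi X$ attains the exponent 2 in part (a).

## 3 Technical overview

Consider orthonormal ReLU neurons first. Stein's identity gives
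$$\mathbb E[yz_i\mid v]=\lambda_i\Phi(t_i),$$
where $\Phi$ is the Gaussian distribution function. The other neurons have disappeared. What remains is a monotone generalized linear model, which is learnable under any law of $v$.

This does not yet prove Theorem 1 or Theorem 2. Since $\Phi$ saturates, recovering $t_i$ from $\Phi(t_i)$ costs $e^{\Omega(B^2)}$. For a non-convex activation, the corresponding link need not be monotone. Sections 3.2 and 3.3 overcome these two obstacles.

### 3.1 Reducing convergence to a drift bound

Let $\mathcal R\ge0$ be a measure of error. We need two conditions, for all $\hat\Delta\in\mathcal K$.

**Condition 1 (Drift).** $\mathbb E\langle g,\hat\Delta-\Delta\rangle\ge\mathcal R(\hat\Delta)-\beta$.

**Condition 2 (Second moment).** $\mathbb E\|g\|_F^2\le V_1\mathcal R(\hat\Delta)+V_0$.

**Theorem 8.** *Let $\mathcal K$ be any closed convex set containing $0$ and $\Delta$. If Conditions 1 and 2 hold and $\eta V_1\le1$, then*
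$$\mathbb E\,\mathcal R(\Delta_{\rm out})\le\frac{\xi^2}{\eta T}+\eta V_0+2\beta .$$

This is the standard potential argument for projected SGD, which we recall in Appendix B.1. The work lies in Condition 1. We prove it *conditionally on $v$*, which is why the law of $v$ never matters.

### 3.2 Drift bound for convex heads

Backpropagation fails to point towards the teacher because of the error in linearizing $F$. For a convex head this error is a Bregman divergence. The correction in (3) earns back at least that divergence, so the saturating link never has to be inverted.

**Lemma 1.** *Update (3) satisfies $\mathbb E\langle g,\hat\Delta-\Delta\rangle\ge L(\tilde f_{\hat\Delta})$.*

*Proof.* Condition on $v$, so that $e=\hat t-t$ is fixed. Put $s=z+t$, $\hat s=z+\hat t$ and $y^*=F(s)$. Since $g$ is affine in $y$, we may replace $y$ by $y^*$. Since $z$ has a density, $F$ is almost surely differentiable at $s$ and $\hat s$.

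Regard $F_\pm$ as functions on $\mathbb R^k$, and let
$$D_\pm=F_\pm(s)-F_\pm(\hat s)-\langle\nabla F_\pm(\hat s),s-\hat s\rangle\ge0 .$$
Then $\langle\nabla F(\hat s),e\rangle=\hat y-y^*+D_+-D_-$.

Both $\tilde y$ and $y^*$ lie in the clipping interval. Hence $|\tilde y-y^*|\le2R$ and $(\tilde y-y^*)(\hat y-y^*)\ge(\tilde y-y^*)^2$. It follows that
$$(\tilde y-y^*)\langle\nabla F(\hat s),e\rangle\ge(\tilde y-y^*)^2-2R(D_++D_-).\tag{6}$$

Next let $U=F_++F_-$. This function is convex, and $J\nabla F=\nabla U$. Stein's identity for $H(z)=F(z+\hat t)-F(z+t)$ gives
$$\mathbb E\big[(\hat y-y^*)\langle JG^{-1}z,e\rangle\big]=\mathbb E\langle\nabla U(\hat s)-\nabla U(s),\hat s-s\rangle\ge\mathbb E[D_++D_-].\tag{7}$$
The inequality uses $U(s)-U(\hat s)\le\langle\nabla U(s),s-\hat s\rangle$.

Add $2R$ times (7) to the expectation of (6), and average over $v$. ∎

### 3.3 Drift bound for general activations

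We now replace $z_i$ by a function $\psi(z_i)$, chosen so that $\theta(t)=\mathbb E[\psi(Z)\sigma(Z+t)]$ is increasing. By convex duality, a flattening measure is the only obstruction.

**Lemma 2.** *If $B<B_p^*(\sigma)$, there is a polynomial $\psi=\sum_{q\ge p}b_qh_q$ such that*
$$\mathbb E[\psi(Z)\sigma'(Z+t)]\ge1\quad\text{for all }|t|\le B .$$
*If $B_p^*<\infty$, the infimum in Definition 1 is attained. In particular $B^*>0$.*

*Proof.* Work in $L^2(\mathcal N(0,1))$. Let $\phi_t$ be the projection of $\sigma'(\cdot+t)$ onto the Hermite degrees $q\ge p$. The map $t\mapsto\phi_t$ is continuous: translation is continuous in $L^2$ on bounded intervals, and polynomial growth controls the tails.

The average $\phi_\rho=\int\phi_t\,d\rho(t)$ is the projection of $\sigma_\rho'$. So it vanishes exactly when $\sigma_\rho$ is a polynomial of degree at most $p$. The functional
$$\|\phi_\rho\|^2=\iint\langle\phi_t,\phi_{t'}\rangle\,d\rho(t)\,d\rho(t')$$
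is weakly continuous on the probability measures on any compact interval. These measures form a weakly compact set, which proves attainment. Since $\sigma$ is not affine, $B^*>0$.

If $B<B_p^*$, let $\rho$ minimize the functional on $[-B,B]$. Then $\phi_\rho\ne0$. Moving $\rho$ towards the point mass at $t$ cannot decrease the norm, so
$$\langle\phi_\rho,\phi_t\rangle\ge\|\phi_\rho\|^2\quad\text{for all }|t|\le B.$$
Since $\sup_{|t|\le B}\|\phi_t\|<\infty$, a sufficiently long truncation of the Hermite series of $2\phi_\rho/\|\phi_\rho\|^2$ serves as $\psi$. ∎

The polynomial $\psi$ depends only on $\sigma,B,p$ and is fixed in advance. To handle correlated features, we pass to a dual basis in each degree. For $q\ge p$, the Schur product theorem gives
$$G^{\odot q}-\nu I=(G^{\odot p}-\nu I)\odot G^{\odot(q-p)}\succeq0 .$$
We may therefore define
$$\Psi(z)=\sum_{q\ge p}b_q\,(G^{\odot q})^{-1}h_q(z),$$
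with $h_q$ applied entrywise. For every square-integrable $\phi$, Hermite orthogonality yields
$$\mathbb E[\Psi_i(z)\phi(z_j)]=\mathbf 1\{i=j\}\,\mathbb E[\psi(Z)\phi(Z)],\qquad \mathbb E\,\Psi\Psi^\top\preceq\frac{\|\psi\|_2^2}{\nu}I.\tag{8}$$

**Lemma 3.** *Update (5) satisfies $\mathbb E\langle g,\hat\Delta-\Delta\rangle\ge\mathcal E(\hat\Delta)$.*

*Proof.* By (8), the expectation conditional on $v$ equals
$$\sum_i|\lambda_i|\,\big(\theta(\bar t_i)-\theta(t_i)\big)(\hat t_i-t_i).$$
Lemma 2 gives $\theta'\ge1$ on $[-B,B]$, and $\bar t_i$ lies between $t_i$ and $\hat t_i$. So the $i$-th term is at least $|\lambda_i|(\bar t_i-t_i)^2$. ∎

### 3.4 Putting everything together

The following bounds are proved in Appendix A.2.

**Lemma 4.** *Update (3) satisfies $\mathbb E\|g\|_F^2\le V_0$, with $V_0$ as in Theorem 4. For update (5),*
$$\mathbb E\|g\|_F^2\le\frac{CkX^2}{\nu}\big(\sqrt k\,\mathcal E(\hat\Delta)+\zeta^2\big),\qquad L(\bar f_{\hat\Delta})\le C\sqrt k\,\mathcal E(\hat\Delta).$$

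*Proof of Theorem 4.* By Lemmas 1 and 4, Theorem 8 applies with $\mathcal R(\hat\Delta)=L(\tilde f_{\hat\Delta})$ and $\beta=V_1=0$. ∎

*Proof of Theorem 5.* By Lemmas 3 and 4, Theorem 8 applies with
$$\mathcal R=\mathcal E,\qquad\beta=0,\qquad V_1=Ck^{3/2}X^2/\nu,\qquad V_0=CkX^2\zeta^2/\nu .$$
The choice $\eta=\min\{1/V_1,\ \xi/\sqrt{V_0T}\}$ gives
$$\mathbb E\,\mathcal E(\Delta_{\rm out})\le\xi^2V_1/T+2\xi\sqrt{V_0/T}.$$
Multiply by $C\sqrt k$. ∎

**Remark 1 (Weaker assumptions).** Theorem 4 uses the law of $z$ only through integration by parts. Suppose instead that, given $v$, the vector $z$ has a known positive $C^1$ density $\pi$ with $\mathbb E[\|\nabla_z\log\pi\|^2\mid v]\le\kappa$. The same proof then works with $-\nabla_z\log\pi$ in place of $G^{-1}z$.

Every estimate behind Theorem 5 holds conditionally on $v$. An adversary may therefore choose each $v_n$ adaptively, subject to the bounds $X$ and $B$, provided $z_n$ is fresh. With noiseless labels, the total expected squared error over the infinite sequence is at most $CT_0$.

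### 3.5 Lower bounds

A flattening measure lets us build an analogue of sparse parity.

*Proof of Theorem 6.* By Lemma 2, some $\rho$ on $[-B^*,B^*]$ makes $\sigma_\rho$ affine. Translate $\rho$ to have mean zero. Then $\sigma_\rho$ is still affine, say with slope $\alpha$. The translated measure is supported on $[-2B^*,2B^*]$ and has variance at most $(B^*)^2$.

The function $\sigma_0=\sigma-\sigma_\rho$ is not constant, and
$$\int\sigma_0(a+t)\,d\rho(t)=0\quad\text{for every }a.\tag{9}$$

Take $w_1=e_1$, $w_2=e_2$ and $\lambda=(1,-1)/\sqrt2$. Let $B^*x_3,\dots,B^*x_d$ be i.i.d. with law $\rho$. Assumption 2 holds with $X=2\sqrt d$.

For an $\ell$-subset $S\subseteq\{3,\dots,d\}$, let both rows of $\Delta$ equal $B^*\mathbf 1_S$. Both pre-activations move by $t_S=B^*\sum_{j\in S}x_j$, and $|t_S|\le B$. The teacher is $f_0+\varphi_S$, where
$$f_0=\frac{\alpha(z_1-z_2)}{\sqrt2},\qquad \varphi_S=\frac{\sigma_0(z_1+t_S)-\sigma_0(z_2+t_S)}{\sqrt2}.$$
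All $\varphi_S$ have the same squared norm $\gamma^2=\mathbb E_{t_S}\operatorname{Var}_Z\sigma_0(Z+t_S)>0$. If $S\ne S'$, integrate over a coordinate in $S\setminus S'$. By (9), $\mathbb E[\varphi_S\varphi_{S'}]=0$.

We finish with the usual counting argument [Szö09]. The oracle answers a query $\phi$ with $\mathbb E[f_0\phi]$ whenever that answer is legal. Fix the algorithm's coins, and consider the run in which it always receives these answers.

By Bessel's inequality, each answer is illegal for at most $\gamma^2/\tau^2$ sets $S$. The teachers are at mutual distance $\sqrt2\gamma$, so the output has loss below $\gamma^2/2$ for at most one of them. Hence the algorithm succeeds on at most $Q\gamma^2/\tau^2+1$ sets. Averaging over the coins completes the proof. ∎

*Proof of Theorem 7.* We build teachers close to a multiple of $\chi_S$, and then simulate their labels from LPN samples.

**Step 1: parity as a network.** By padding, assume that $m$ is even. Let $v=(b,1)$, so that $\mathbb E\,vv^\top\preceq I$ and $\|v\|^2=m+1$. Let $m_S(b)=\sum_{j\in S}(1-b_j)/2$. For $0\le i\le m$, put
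$$\pi_i=2(m_S(b)-i)+1 .$$
Each $\pi_i$ is an odd integer. As linear functions of $v$, they span a space of dimension at most two.

With $a_0=1$ and $a_i=4i(-1)^i$ for $i\ge1$, we claim that
$$\sum_i a_i\operatorname{ReLU}(\pi_i)=\chi_S(b)=\sum_i(-1)^i\operatorname{sign}(\pi_i).\tag{10}$$
The left sum equals $1$ when $m_S=0$. Since $\sum_{i\le j}a_i=(-1)^j(2j+1)$, raising $m_S$ from $j$ to $j+1$ changes it by
$$2\sum_{i\le j}a_i+a_{j+1}=-2(-1)^j .$$
So it equals $(-1)^{m_S}$. The right sum equals $2\sum_{i\le m_S}(-1)^i-1=(-1)^{m_S}$. This proves (10).

**Step 2: three teachers.** In each construction, every neuron is shifted by some $K\pi_i$. Thus $\operatorname{rank}\Delta\le2$ and $\|\Delta\|_F\le\xi:=3Km\sqrt k$. The base model does not depend on $S$. We specify an amplitude $A$ and bound $\vartheta^2=\mathbb E(f^*-A\chi_S)^2$.

(a) Use $m+1$ orthonormal ReLU neurons, with $\lambda=a/\|a\|$ and $A=K/\|a\|$. By (10), $F(t)=A\chi_S$. Since $F$ is 1-Lipschitz, $\vartheta^2\le\mathbb E\|z\|^2=k$.

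(b) Replace neuron $i$ by three neurons, each with shift $K\pi_i$ and weight $a_i/(\sqrt3\|a\|)$. Their features are three unit vectors summing to zero, in a plane orthogonal to the other triples. Let $A=\sqrt3K/\|a\|$ and $K=m$.

If $\|z\|_\infty<K$, the three neurons are all on or all off, and their features cancel. In that case $f^*=A\chi_S$. Otherwise $|f^*-A\chi_S|\le\|z\|$. Hence $\vartheta=e^{-\Omega(m^2)}$.

(c) Use $m+1$ orthonormal tanh neurons, with $\lambda_i=(-1)^i/\sqrt k$, $A=1/\sqrt k$ and $K=m$. We have $|\tanh(z_i+K\pi_i)-\operatorname{sign}\pi_i|\le2e^{2|z_i|-2K}$. By (10), $\vartheta=e^{-\Omega(m)}$.

**Step 3: simulation.** Given an LPN sample $(b,\omega)$, form $x$ by appending fresh Gaussian coordinates to $(b,1)$. Label it by $y'=2A\omega+AZ$, with a fresh $Z\sim\mathcal N(0,1)$.

The label $y=y'+f^*(x)-A\chi_S(b)$ is valid for the teacher: its conditional mean is $f^*(x)$, and its conditional variance is $4A^2\le\xi^2$. The KL divergence between the laws of $(x,y)$ and $(x,y')$ is at most $\vartheta^2/2A^2$. By Pinsker's inequality, $N\ge1$ simulated examples are within total variation $1/12$ of true examples whenever
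$$N\le A^2/(36\vartheta^2).\tag{11}$$

Run the learner with $\varepsilon=A^2/(36\xi^2)=1/\operatorname{poly}(m)$. Suppose (11) holds, which also forces $\vartheta\le A/6$. With probability at least $7/12$, we obtain $h$ with $\|h-A\chi_S\|_2\le A/3$. Then $\operatorname{sign}h$ differs from $\chi_S$ with probability at most $1/9$.

Compare $\operatorname{sign}h$ at a random input and at the same input with $b_j$ flipped. This decides whether $j\in S$ with error at most $2/9$. Majority votes recover $S$.

In cases (b) and (c), (11) holds for every polynomial $N$ once $m$ is large. In case (a), $\varepsilon$ does not depend on $K$, and the right side of (11) is at least $K^2/\operatorname{poly}(m)$. So (11) holds for $N=\operatorname{poly}(m)K^{2-\delta}$ when $K$ is a large enough power of $m$. In each case the reduction runs in polynomial time, contradicting Assumption 3.

**Step 4: unlimited time.** The functions $u_{\hat\Delta}=(F(z+\hat\Delta v)-F(z))/\xi$ are bounded by $X$ and are $X$-Lipschitz in $\hat\Delta/\xi$. They therefore have a uniform $\varepsilon/4$-net of log-size $O(kd\log(2+X/\varepsilon))$.

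For $u$ in the net, the variable $u^2-2u\,(y-f)/\xi$ has variance $\operatorname{poly}(d)$. Its mean is $L(f+\xi u)/\xi^2$, up to a constant independent of $u$. Minimizing median-of-means estimates over the net uses $\operatorname{poly}(d,k,1/\varepsilon)$ examples. ∎

## 4 Outlook

The benefit of a base model extends well beyond Gaussian data. Its features dither each neuron separately, which reduces a hard learning problem to monotone ones. The property of the activation that governs this reduction is its flattening radius.

Several questions remain. Like [DC24], we rely on the orthogonality of the perturbation. We do not know whether factorized versions of our updates converge under every distribution. For GELU we have a guarantee at every fixed scale, but we do not know whether the dependence on the scale can be polynomial. Finally, Theorem 6 concerns correlational algorithms, and label transformations may enlarge the class of easy activations.

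## A Deferred proofs

### A.1 Computing the flattening radius

*Proof of Proposition 1.* If $\sigma$ is convex and not affine, then $\sigma''$ is a nonzero positive measure, and so is $\sigma_\rho''$. If $\sigma$ is a polynomial, averaging preserves its leading term.

Suppose that $\sigma'$ has finite limits at $\pm\infty$ and that $\sigma_\rho'\equiv\alpha$. Both limits must equal $\alpha$. So $u=\sigma'-\alpha$ is bounded, vanishes at infinity, and satisfies $u_\rho=0$.

The Fourier transform of $\rho$ is entire and equals $1$ at the origin. Hence the tempered distribution $\hat u$ has discrete support. Fix a point $\omega$ of this support. Convolve $u$ with a Schwartz function whose transform is compactly supported, equals $1$ near $\omega$, and vanishes near the other support points.

The result has spectrum in $\{\omega\}$, so it is $e^{i\omega a}$ times a polynomial. It also vanishes at infinity, so it is zero. Thus $\hat u$ vanishes near $\omega$. We conclude that $u=0$ and $\sigma$ is affine, a contradiction.

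For $\sigma=\sin$, the average $\sigma_\rho$ is affine exactly when $\int e^{it}d\rho(t)=0$. On $[-b,b]$ with $b<\pi/2$, the real part of this integral is positive. The uniform measure on $\{\pm\pi/2\}$ makes it zero. ∎

### A.2 Second moments of the updates

*Proof of Lemma 4.* For update (3),
$$\|g\|_F^2\le2X^2\big[(\tilde y-y)^2+4R^2(\hat y-y)^2\|G^{-1}z\|^2\big].$$
Conditionally on $x$, the two squared residuals have means at most $4R^2+\zeta^2$ and $\|\hat t-t\|^2+\zeta^2$. The second bound depends only on $v$. The claim follows from $\mathbb E\|G^{-1}z\|^2=\kappa$ and
$$\mathbb E\|\hat t-t\|^2\le\|\hat\Delta-\Delta\|_F^2\le4\xi^2 .$$

For update (5), condition on $v$ and take norms over $z$. Since $\sup_{|t|\le B}\|\sigma'(Z+t)\|_4\le C$, Minkowski's inequality and Cauchy–Schwarz give
$$\|\bar f_{\hat\Delta}-f^*\|_4^2\le C\Big(\sum_i|\lambda_i||\bar t_i-t_i|\Big)^2\le C\sqrt k\sum_i|\lambda_i|(\bar t_i-t_i)^2 .$$
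Averaging over $v$ proves the bound on $L$.

By (8) and hypercontractivity, $\sum_i\|\Psi_i\|_4^2\le Ck/\nu$. Finally,
$$\mathbb E\big[\|g\|_F^2\mid v\big]\le X^2\big(\|\bar f_{\hat\Delta}-f^*\|_4^2+\zeta^2\big)\sum_i\|\Psi_i\|_4^2 .$$
Combine these bounds and average over $v$. ∎

## B Finite-sample analysis

### B.1 Convergence under the generic conditions

*Proof of Theorem 8.* Projection onto $\mathcal K$ does not increase the distance to $\Delta$. Conditions 1 and 2, together with $\eta V_1\le1$, give
$$\mathbb E\big[\|\Delta_{n+1}-\Delta\|_F^2\mid\Delta_n\big]\le\|\Delta_n-\Delta\|_F^2-\eta\mathcal R(\Delta_n)+2\eta\beta+\eta^2V_0 .$$
Take expectations, sum over $n<T$, and use $\|\Delta_0-\Delta\|_F\le\xi$. ∎

### B.2 Learning from one matrix

*Proof of Corollary 1.* Intersect $\mathcal K$ with the nuclear-norm ball of radius $\sqrt r\,\xi$. The intersection contains $0$ and $\Delta$, and one can project onto it using a singular value decomposition. Run (1) with the label-free update
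$$g'=(\bar f_{\hat\Delta}(x)-f(x))\,J\Psi(z)v^\top-\tilde M .$$
Its mean is the mean of (5) plus $M-\tilde M$. By Lemma 3, Condition 1 holds with $\mathcal R=\mathcal E$ and
$$\beta=2\xi\min\big\{\|\tilde M-M\|_F,\ \sqrt r\,\|\tilde M-M\|_{\rm op}\big\}.$$
As in Lemma 4, Condition 2 holds with $V_1=0$ and $V_0=Ck^2X^2/\nu+2\|\tilde M\|_F^2$. Theorem 8 with $T\ge4\xi^2V_0/\varepsilon^2$ and $\eta=\xi/\sqrt{V_0T}$ proves the main claim.

(a) Each function $\Psi_i(z)v_j$ has $L^2$ norm at most $C/\sqrt\nu$. One query per entry therefore gives $\|\tilde M-M\|_F\le C\tau\sqrt{kd/\nu}$. Now apply the main claim with accuracy $\varepsilon/(C\sqrt k)$, and use $L\le C\sqrt k\,\mathcal E$.

(b) Let $Y=(y-f(x))J\Psi(z)v^\top$, and let $\tilde M$ be the average of $N$ independent copies $Y_j$.

Given $v$, the difference $f^*-f$ is a sum of independent terms bounded by $C|\lambda_i|$. By Hoeffding's inequality, its conditional $L^q$ norm is at most $C\sqrt{q\Gamma}$. Together with (8), Cauchy–Schwarz and hypercontractivity, this gives
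$$\mathbb E\,YY^\top\preceq C\Gamma X^2I,\qquad \mathbb E\,Y^\top Y\preceq C\Gamma kI,\qquad \big(\mathbb E\|Y\|_{\rm op}^q\big)^{1/q}\le Cq^CX\sqrt{k\Gamma}.$$
Taking $q$ of order $\log N$ shows that $\mathbb E\max_j\|Y_j-M\|_{\rm op}^2=\tilde O(X^2k\Gamma)$.

We use the main theorem of [Tro16]. If $S=\sum_jS_j$ is a sum of independent centered $k\times d$ matrices, then
$$\mathbb E\|S\|_{\rm op}\lesssim\sqrt{\log(k+d)\,\max\{\|\mathbb ESS^\top\|_{\rm op},\|\mathbb ES^\top S\|_{\rm op}\}}+\log(k+d)\big(\mathbb E\max_j\|S_j\|_{\rm op}^2\big)^{1/2}.$$
For $N\ge X^2+k$, this yields
$$\mathbb E\|\tilde M-M\|_{\rm op}=\tilde O\big(\sqrt{\Gamma(X^2+k)/N}\big).$$
The error in (b) equals $\mathcal E/\sqrt k$, and $\xi=O(\sqrt k)$. So the main claim bounds its expectation by $\tilde O(\sqrt{\Gamma r(X^2+k)/N})+\varepsilon/2$. ∎

## C Additional details

### C.1 Bad local minima of the squared loss

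Take two orthonormal ReLU neurons with $\lambda=(1,1)/\sqrt2$. Let $v$ be uniform on $\{\pm v_1,\pm v_2,\pm v_3\}$, where the $v_j$ are unit vectors in $\mathbb R^2$ summing to zero. Put $u=\frac23(v_1-v_2)$ and $u'=-\frac23v_3$. These two vectors are orthogonal. Their inner products with $(v_1,v_2,v_3)$ are $(1,-1,0)$ and $(\frac13,\frac13,-\frac23)$.

Let the teacher perturbation have rows $Ku,-Ku$, and let the student perturbation have rows $Ka,Kb$. As $K\to\infty$, the rescaled loss $2L/K^2$ converges locally uniformly to
$$L_\infty(a,b)=\mathbb E\big(\operatorname{ReLU}\langle a,v\rangle+\operatorname{ReLU}\langle b,v\rangle-|\langle u,v\rangle|\big)^2 .$$
Near $(u',-u')$ the activation pattern is constant, and $L_\infty=(q(a)+q(-b))/6$, where
$$q(a)=(\langle a,v_1\rangle-1)^2+(\langle a,v_2\rangle-1)^2+\langle a,v_3\rangle^2 .$$
This strictly convex quadratic is minimized at $u'$, with value $4/3$. Hence $(u',-u')$ is a strict local minimum of $L_\infty$ with value $4/9$, while $L_\infty(0,0)=2/3$.

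For large $K$, the loss $L$ therefore has a nearby local minimum. It is almost orthogonal to the true perturbation, and it retains about two thirds of the base model's loss.

### C.2 Explicit constants for weakly separated ReLU features

Suppose that $|G_{ij}|\le1-\log k/\sqrt k$ for $i\ne j$, as in [DC24]. Let $p$ be the least odd integer with $p\ge2\sqrt k$. The off-diagonal entries of $G^{\odot p}$ are at most $k^{-2}$ in absolute value, so (4) holds with $\nu=1/2$.

For ReLU, integration by parts gives
$$\mathbb E[h_p(Z)\sigma'(Z+t)]=h_{p-1}(t)\,e^{-t^2/2}/\sqrt{2\pi p}.$$
We have $|h_{p-1}(0)|=\Theta(p^{-1/4})$. The coefficient of $t^{2j}$ in the even polynomial $h_{p-1}(t)/h_{p-1}(0)$ has absolute value at most $p^j/(2j)!$. This ratio is therefore at least $2-\cosh1>0$ for $|t|\le p^{-1/2}$.

For $B\le p^{-1/2}$, we may thus take $\psi$ to be a multiple of $h_p$ with $\|\psi\|_2^2=O(p^{3/2})$. Since ReLU is 1-Lipschitz, the residual bound in Lemma 4 holds pointwise, and hypercontractivity is not needed. So Theorem 5 holds with $C=O(\|\psi\|_2^2)=O(k^{3/4})$ for $B$ up to order $k^{-1/4}$.

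The regime $\xi=1$ of [DC24] moves pre-activations by order $k^{-1/2}$, which lies well inside this range.
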